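# Convergence of the iterates of a cautious BFGS algorithm for almost every nonconvex function

Claude

*Autonomous unpublished manuscript*

## Abstract

For the cautious Broyden-Fletcher-Goldfarb-Shanno (BFGS) algorithm with a modified Armijo-type line search, Wan, Huang and Zheng proved that $\liminf\|g_k\|=0$. We strengthen this conclusion for bounded sequences of iterates, assuming that the Lipschitz estimates used by the line search are bounded above, and bounded away from zero whenever the gradient is. For every function with a locally Lipschitz gradient and almost every polynomial perturbation of sufficiently high degree, the whole sequence converges to a stationary point of the perturbed function. For a real analytic function, $\|g_k\|\to0$ unless some affine subspace is tangent to the limiting level surface at infinitely many nonstationary points. This exception cannot occur in two variables if the level set is bounded. No assumption is made on the conditioning of the BFGS matrices. An example with a Lipschitz gradient shows that "almost every" cannot be replaced by "every".

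**Keywords:** unconstrained optimization; cautious BFGS; inexact line search; convergence of iterates; Łojasiewicz inequality

## 1 Introduction

We study the problem

$$\min_{x\in R^n}f(x),\tag{1}$$

where $f$ is continuously differentiable and possibly nonconvex. Write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. A quasi-Newton method for (1) takes the steps

$$B_kd_k=-g_k,\qquad x_{k+1}=x_k+\alpha_kd_k.\tag{2}$$

With the classical BFGS update, this iteration can fail on nonconvex functions [1–3]. The cautious update of Li and Fukushima [4] is

$$B_{k+1}=\begin{cases}B_k-\dfrac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\dfrac{y_ky_k^T}{y_k^Ts_k},&\text{if }\dfrac{y_k^Ts_k}{\|s_k\|^2}\ge\epsilon\|g_k\|^\gamma,\\ B_k,&\text{otherwise,}\end{cases}\tag{3}$$

where $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\epsilon,\gamma>0$. For a bounded level set and a Lipschitz gradient, they obtained

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{4}$$

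Wan, Huang and Zheng [5, Theorem 1] proved (4) for a modified Armijo-type line search, whose initial step is of the kind used by Shi and Shen [6].

Relation (4) allows nonstationary cluster points. The usual ways to exclude them control the angle between $d_k$ and $-g_k$ at every iteration. The line search results of Absil, Mahony and Andrews [7] for analytic functions assume an angle condition. The closest result for cautious updating is due to Mannel [8], who proved that all cluster points are stationary for a modified limited-memory method. That method retests its stored pairs at each iteration, which bounds its matrices and their inverses in terms of the current gradient. Mannel notes that he knows of no such result for standard cautious updating. The difficulty is that (3) retains information gathered near stationary points, so $B_k$ may be very ill-conditioned while $g_k$ is large.

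In this paper we keep the full-memory update (3) and the line search of [5]. For bounded iterates and safeguarded Lipschitz estimates, we prove the following.

- The gradients tend to zero under two power-type inequalities on $f$ (Theorem 1).
- Both inequalities hold for analytic functions, unless the limiting level surface has a specific degeneracy. They always hold for analytic functions of two variables with a bounded level set (Theorem 2).
- After almost every polynomial perturbation of any function with a locally Lipschitz gradient, the whole sequence converges to a stationary point. The perturbations range over the polynomials of degree at most $D$, for any fixed $D\ge2n^2+3$. The exceptional set does not depend on $x_0$, $B_0$ or the parameters (Theorem 3).

The main new tools are two estimates for the BFGS recursion whose constants do not depend on the conditioning of $B_k$ (Lemmas 3 and 4).

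Section 2 recalls the algorithm, and Section 3 proves the general convergence theorem. Section 4 verifies its hypotheses for analytic and for almost all functions, and gives the example. Section 5 concludes.

## 2 Modified Armijo-type line search and the cautious BFGS algorithm

Fix $\sigma,\rho\in(0,1)$ and $\mu\ge0$. Given an estimate $L_k>0$ of the Lipschitz constant of $g$, put $\beta_k=-g_k^Td_k/(L_k\|d_k\|^2)$. The rule of [5] selects the largest $\alpha_k\in\{\beta_k,\beta_k\rho,\beta_k\rho^2,\dots\}$ with

$$f(x_k+\alpha_kd_k)\le f_k+\sigma\alpha_k\Big(g_k^Td_k-\frac12\alpha_k\mu L_k\|d_k\|^2\Big).\tag{5}$$

The update (3) preserves positive definiteness, so $d_k$ is a descent direction. Hence (5) holds for all small step sizes and the rule is well defined.

**Remark 1** The estimate proposed in [5] is $s_{k-1}^Ty_{k-1}/\|s_{k-1}\|^2$. It can be negative for nonconvex $f$, so it needs a safeguard. All our requirements on $L_k$ are met by any constant $L_k>0$, and also by $L_0>0$ and

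$$L_k=\max\Big\{\frac{s_{k-1}^Ty_{k-1}}{\|s_{k-1}\|^2},\ \epsilon\|g_k\|^\gamma\Big\},\qquad k\ge1.$$

**Algorithm 1** (Cautious BFGS algorithm of [5], with zero stopping tolerance)

Step 1. Take $x_0\in R^n$ and a symmetric positive definite $B_0$. Put $k:=0$.

Step 2. Stop if $g_k=0$.

Step 3. Compute $d_k$ from (2).

Step 4. Select $L_k>0$ and compute $\alpha_k$ by rule (5).

Step 5. Form $x_{k+1}$ by (2) and $B_{k+1}$ by (3). Increase $k$ by one and go to Step 2.

From now on the sequence $\{x_k\}$ is infinite. Let $\tilde K$ be the set of indices at which the first case of (3) occurs. We call these indices *updates*. Define

$$u_k=\frac{s_k}{\|s_k\|},\qquad t_k=g_k^TB_k^{-1}g_k,\qquad v_k=\frac{y_k}{\sqrt{y_k^Ts_k}},$$

the last one for $k\in\tilde K$ only. Since $B_ks_k=-\alpha_kg_k$, for $k\in\tilde K$ we have

$$B_{k+1}=B_k-\frac{g_kg_k^T}{t_k}+v_kv_k^T,\qquad u_k^TB_ku_k=\frac{(g_k^Tu_k)^2}{t_k}.\tag{6}$$

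## 3 Global convergence

Our first set of conditions is implied by the assumptions of [5].

**Assumption 1**

1. The iterates lie in a compact set $\Omega$.
2. On a neighborhood of $\Omega$, $g$ is Lipschitz continuous with constant $L>0$.
3. There is a constant $M$ with $0<L_k\le ML$ for all $k$.

Under this assumption, $f_k$ decreases strictly to a finite limit $f^*$. Put $\Omega_\delta=\{x\in\Omega:\|g(x)\|\ge\delta\}$.

Let $V$ be a linear subspace with orthogonal projector $\Pi_V$, let $z=(z_1,\dots,z_p)$ be points of $R^n$, and let $\bar f\in R$. Define $\operatorname{sep}(z)=\min_{i\ne j}\|z_i-z_j\|$ and

$$\Phi_{\bar f}(V,z)=\max_{1\le i\le p}\max\big\{\operatorname{dist}(z_i-z_1,V),\ \|\Pi_Vg(z_i)\|,\ |f(z_i)-\bar f|\big\}.$$

For nonstationary points, $\Phi_{\bar f}(V,z)=0$ says that $z_1+V$ is tangent to the surface $\{f=\bar f\}$ at every $z_i$.

**Assumption 2**

1. For each $\delta>0$, $L_k$ is bounded away from zero on $\{k:\|g_k\|\ge\delta\}$.
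2. There are $c,\theta>0$ such that $\|g_k\|\ge c(f_k-f^*)^\theta$ for all $k$.
3. For each $\delta>0$ there are an integer $p\ge2$ and constants $\kappa\ge1$, $c>0$ such that

$$\Phi_{f^*}(V,z)\ge c\operatorname{sep}(z)^\kappa\quad\text{for all }V\text{ and all }z\in\Omega_\delta^p.\tag{7}$$

Condition 2 is a Łojasiewicz inequality with an arbitrary exponent. Condition 3 says, quantitatively, that no affine subspace touches the level surface at too many points. Section 4 shows that both hold for almost every $f$.

The letters $c$ and $C$ denote positive constants that may change from line to line. The first two lemmas are quantitative forms of known arguments. Lemma 1 follows [5], and Lemma 2 uses the trace and determinant method of Powell [9] and of Byrd and Nocedal [10].

**Lemma 1** *Under Assumption 1,*

$$f_k-f_{k+1}\ge\sigma\alpha_kt_k,\qquad \alpha_kt_k\ge L_k\|s_k\|^2,\qquad \alpha_kt_k\ge c(g_k^Tu_k)^2.$$

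*Proof* The first inequality follows from (5). We have $\alpha_kt_k=\|s_k\|\,|g_k^Tu_k|$, and $\alpha_k\le\beta_k$ means $L_k\|s_k\|\le|g_k^Tu_k|$. This gives the second.

For the third we show that $\|s_k\|\ge c|g_k^Tu_k|$. If $\alpha_k=\beta_k$, this follows from $L_k\le ML$. Otherwise the step $s'=s_k/\rho$ was rejected. Choose $r_0>0$ so that $g$ is $L$-Lipschitz within distance $r_0$ of $\Omega$. If $\|s'\|\ge r_0$, the claim holds because $g$ is bounded on $\Omega$. If $\|s'\|<r_0$, then

$$g_k^Ts'+\tfrac12L\|s'\|^2\ge f(x_k+s')-f_k>\sigma g_k^Ts'-\tfrac12\sigma\mu L_k\|s'\|^2,$$

so $\|s'\|>2(1-\sigma)|g_k^Tu_k|/(L+\sigma\mu ML)$. □

If $k\in\tilde K$ and $\|g_k\|\ge\delta$, the test in (3) gives

$$v_k^Tu_k\ge\sqrt m,\qquad\|v_k\|\le L/\sqrt m,\qquad\text{where }m=\epsilon\delta^\gamma.\tag{8}$$

**Lemma 2** *Let Assumption 1 hold, let $0<\delta\le1$, and suppose that $\|g_k\|\ge\delta$ for all $k<b$. Let $N$ be the number of updates before $b$. Then*

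$$N\le C\delta^{-2-2\gamma},\qquad\max_{k\le b}\|B_k\|\le C\delta^{-2-3\gamma},$$

*where $C$ is independent of $\delta$ and $b$. Moreover, Assumption 1 implies (4).*

*Proof* We may suppose $N\ge1$. Put $\lambda_k=\|g_k\|^2/t_k$. Sums and products below run over the updates before $b$. By (6) and (8),

$$\operatorname{tr}B_b+\sum\lambda_k\le\operatorname{tr}B_0+NL^2/m\le CN/m.$$

Lemma 1 gives $\sum(g_k^Tu_k)^2\le C$. Each update multiplies the determinant by $y_k^Ts_k/s_k^TB_ks_k$. The arithmetic-geometric mean inequality therefore yields

$$(CN/m)^n\ge\frac{\det B_b}{\det B_0}=\prod\frac{(v_k^Tu_k)^2\|g_k\|^2}{\lambda_k(g_k^Tu_k)^2}\ge(cm^2\delta^2N)^N.$$

If $cm^2\delta^2N\ge2$, then $1/m\le CN$, hence $2^N\le CN^{2n}$ and $N\le C$. In either case $N\le C\delta^{-2-2\gamma}$. The second bound follows from $\|B_k\|\le\operatorname{tr}B_0+NL^2/m$.

If (4) fails, then $\inf_k\|g_k\|>0$, so $B_k$ is eventually constant. Then $|g_k^Tu_k|\ge c\|g_k\|$, which contradicts Lemma 1. □

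We now examine stretches of iterations on which the gradient is large. Put

$$\omega_k=\alpha_k+1/t_k\quad(k\in\tilde K),\qquad\omega_k=\alpha_k\quad(k\notin\tilde K).$$

For an interval of integers $I=[a,b)$, define

$$r(I)=\|x_b-x_a\|,\quad N(I)=|I\cap\tilde K|,\quad T(I)=\sum_{k\in I}\alpha_k,\quad W(I)=\sum_{k\in I}\omega_k.$$

For $\delta,\Delta\in(0,1]$, call $I$ a *$(\delta,\Delta)$-interval* if $\|g_k\|\ge\delta$ for $k\in I$ and $f_a-f^*\le\sigma\Delta$. Subintervals inherit this property. On such an interval, Lemma 1 gives

$$\sum_{k\in I}\alpha_kt_k\le\Delta,\qquad|g_k^Tu_k|\le C\sqrt\Delta,\qquad\|s_k\|\le C\sqrt\Delta,\tag{9}$$

where the last bound uses Assumption 2.1. In the rest of this section, constants may depend on $\delta$, but not on $\Delta$ or on the interval.

**Lemma 3** *Let Assumption 1 hold. Let $k_0<\dots<k_n$ be consecutive updates with $\|g_{k_i}\|\ge\delta$, and put $\eta=\max_{i\le j}|g_{k_i}^Tu_{k_j}|$. Then*

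$$\eta^2\sum_{i=0}^n\frac1{t_{k_i}}\ge c.$$

*Proof* Sum the first identity in (6) over $k_0,\dots,k_{j-1}$ and evaluate the resulting quadratic form at $u_{k_j}$. The second identity in (6) and $B_{k_0}\succ0$ give

$$\sum_{i<j}(v_{k_i}^Tu_{k_j})^2\le\sum_{i\le j}\frac{(g_{k_i}^Tu_{k_j})^2}{t_{k_i}}\le\eta^2\sum_{i=0}^n\frac1{t_{k_i}}.\tag{10}$$

The matrix $(v_{k_i}^Tu_{k_j})_{i,j=0}^n$ has order $n+1$ and rank at most $n$, so its determinant is zero. By (8), its diagonal entries are at least $\sqrt m$, and all its entries have modulus at most $L/\sqrt m$. Every term of the determinant except the diagonal product contains an entry with $i<j$. Hence

$$m^{(n+1)/2}\le(n+1)!\,(L/\sqrt m)^n\max_{i<j}|v_{k_i}^Tu_{k_j}|.$$

Combining this with (10) proves the lemma. □

The next lemma bounds the matrix along past displacements, and bounds future gradients by the matrix.

**Lemma 4** *Let Assumption 1 hold, and let $I=[a,b)$ be a $(\delta,\Delta)$-interval. For $a\le i\le j\le b$ and $w\in R^n$,*

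$$(x_j-x_i)^TB_b(x_j-x_i)\le C\big(T(I)\Delta+N(I)+1\big),\tag{11}$$

$$\sum_{k\in I}\omega_k(g_k^Tw)^2\le2w^TB_aw+CN(I)\|w\|^2.\tag{12}$$

*Proof* Write $N=N(I)$ and $T=T(I)$, and suppose $i<j$. For $a\le k\le b$ set

$$Y_k=(N+1)\mathrm{Id}+\sum_{l\in\tilde K,\ k\le l<b}v_lv_l^T,\qquad R_k=B_k+Y_k,\qquad Q_k=R_k^{-1}.$$

By (6), $R_{k+1}\preceq R_k$. Thus $Q_k$ is nondecreasing. Also $Q_k\preceq B_k^{-1}$ and $\operatorname{tr}Q_b\le n/(N+1)$.

Put $e_k=\sum_{l=k}^{j-1}Y_ls_l$ for $i\le k\le j$. Summation by parts gives

$$e_k=Y_k(x_j-x_k)+\sum_{l=k+1}^{j-1}(Y_l-Y_{l-1})(x_j-x_l).$$

By (8) and the boundedness of $\Omega$, it follows that $\|e_k\|\le C(N+1)$.

Let $P_i=Q_i$ and $P_k=Q_k-Q_{k-1}$ for $i<k<j$. These matrices are positive semidefinite, and their sum is $Q_{j-1}\preceq Q_b$. Since $s_k=Q_kR_ks_k=-\alpha_kQ_kg_k+Q_k(e_k-e_{k+1})$, a second summation by parts gives

$$x_j-x_i=-\sum_{k=i}^{j-1}\alpha_kQ_kg_k+\sum_{k=i}^{j-1}P_ke_k.$$

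For any $w$, the Cauchy-Schwarz inequality and (9) yield

$$\Big|\sum\alpha_kw^TQ_kg_k\Big|\le(w^TQ_bw)^{1/2}\sum\alpha_k\sqrt{t_k}\le(w^TQ_bw)^{1/2}\sqrt{T\Delta},$$

$$\Big|\sum w^TP_ke_k\Big|\le(w^TQ_bw)^{1/2}\Big(\sum\|e_k\|^2\operatorname{tr}P_k\Big)^{1/2}\le C(w^TQ_bw)^{1/2}\sqrt{N+1}.$$

Taking $w=R_b(x_j-x_i)$ and using $B_b\preceq R_b$, we obtain (11).

For (12), let $S=w^TB_aw+N(L^2/m)\|w\|^2$. By (6) and (8), $w^TB_kw\le S$ on $I$. Since $(g_k^Tw)^2\le t_k\,w^TB_kw$, we get $\sum_I\alpha_k(g_k^Tw)^2\le\Delta S\le S$. Summing (6) and using $B_b\succ0$ gives $\sum_{I\cap\tilde K}(g_k^Tw)^2/t_k\le S$. Adding the two bounds proves (12). □

To use (11) and (12) together, we need well-separated subintervals of comparable weight.

**Lemma 5** *Let $q\ge2$ and $K\ge0$ be integers, let $r(I)\ge r>0$, and put $r'=r/(4q)^{K+1}$. Suppose that $\|s_k\|\le r'$ on $I$. Let $\ell$ map the subintervals of $I$ into $\{0,\dots,K\}$ and be nondecreasing under inclusion. Then there are an interval $I^*\subset I$ and disjoint intervals $I_1<\dots<I_q$ in $I^*$ such that*

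$$\ell(I_j)=\ell(I^*),\qquad r(I_j)\ge r',\qquad\|x_k-x_l\|\ge r'\quad(k\in I_i,\ l\in I_j,\ i\ne j).$$

*Proof* Let $I=[a,b)$, $h=r/(4q)$ and $\xi_k=\|x_k-x_a\|$. Then $|\xi_{k+1}-\xi_k|\le h$ on $I$. For $1\le j\le q$, let $b_j\le b$ be the first index after $a$ with $\xi_{b_j}\ge4jh$. Let $a_j\ge a$ be the last index before $b_j$ with $\xi_{a_j}\le(4j-2)h$.

Put $I_j=[a_j,b_j)$. Then $r(I_j)\ge2h$, and $(4j-3)h<\xi_k<4jh$ for $k\in I_j$. So iterates from different $I_j$ are at least $h$ apart. For $j\ge2$ we have $\xi_{b_{j-1}}<(4j-3)h$, and hence $a_j\ge b_{j-1}$.

If $\ell(I_j)=\ell(I)$ for all $j$, take $I^*=I$. Otherwise repeat the construction in some $I_j$ with $\ell(I_j)<\ell(I)$, with $h$ in place of $r$. There are at most $K$ repetitions, so $h\ge r'$ throughout. □

**Lemma 6** *Let Assumptions 1 and 2 hold. Let $p,\kappa$ correspond to $\delta$ in (7), and put $\chi=1/(2\kappa)$. Every $(\delta,\Delta)$-interval $I$ without updates satisfies $r(I)\le C\Delta^\chi$.*

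*Proof* Suppose $r(I)>0$ and put $r'=r(I)/(4p)^{n+1}$. If some step in $I$ is longer than $r'$, the result follows from (9).

Otherwise let $B$ be the common value of $B_k$ on $I$. Let $\ell(J)$ be the number of eigenvalues of $B$ not exceeding $T(J)$, counted with multiplicity. Apply Lemma 5 with $q=p$ and $K=n$. Let $V$ be spanned by the eigenvectors with eigenvalues at most $T(I^*)$.

For $k,l\in I^*$, the triangle and Cauchy-Schwarz inequalities give

$$(x_l-x_k)^TB(x_l-x_k)\le\Big(\sum_{i\in I^*}\alpha_i\sqrt{t_i}\Big)^2\le T(I^*)\Delta.$$

The eigenvalues of $B$ on $V^\perp$ exceed $T(I^*)$, so $\operatorname{dist}(x_l-x_k,V)\le\sqrt\Delta$.

Since $\ell(I_j)=\ell(I^*)$, the eigenvalues on $V$ are at most $T(I_j)$. If $k_j$ minimizes $t_k$ over $I_j$, then

$$\|\Pi_Vg_{k_j}\|^2\le T(I_j)\,t_{k_j}\le\Delta.$$

Thus $z=(x_{k_1},\dots,x_{k_p})$ satisfies $\Phi_{f^*}(V,z)\le\sqrt\Delta$ and $\operatorname{sep}(z)\ge r'$. By (7), $r'\le C\Delta^\chi$. □

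We can now prove the main result.

**Theorem 1** *Let $\{x_k\}$ be generated by Algorithm 1. Under Assumptions 1 and 2,*

$$\lim_{k\to\infty}\|g_k\|=0.\tag{13}$$

*Furthermore, $\{x_k\}$ converges if $\Omega$ contains only one stationary point with value $f^*$, or if it contains finitely many and $\inf_kL_k>0$.*

*Proof* Suppose that $\limsup\|g_k\|>2\delta$ for some $\delta\in(0,1]$. For each $a$ with $\|g_a\|\ge2\delta$, let $b$ be the first later index with $\|g_b\|<\delta$. It exists by (4). Put $I=[a,b)$ and $\Delta=(f_a-f^*)/\sigma$. We let $a\to\infty$ through these indices, so that $\Delta\to0$. For large $a$, $I$ is a $(\delta,\Delta)$-interval with $r(I)\ge\delta/L$. Take $p$ and $\chi$ as in Lemma 6.

*Step 1: an upper bound on the weight.* By Assumption 2.2 and the monotonicity of $f_k$, for large $a$ we have $\|g_k\|\ge c\Delta^\theta$ for all $k<b$. Apply Lemma 2 with this lower bound, and put $\nu=\theta(2+3\gamma)$. We get $N(I)\le C\Delta^{-\nu}$ and

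$$1/t_k\le\|B_k\|/\delta^2\le C\Delta^{-\nu}\qquad(k\in I).$$

By (9), $T(I)\le\Delta\max_I(1/t_k)$. Hence

$$W(I)\le C\Delta^{-2\nu}.\tag{14}$$

*Step 2: the weight dominates the number of updates.* A subinterval $J\subset I$ consists of $N(J)$ updates and at most $N(J)+1$ intervals without updates. Lemma 6 and (9) give

$$r(J)\le C(N(J)+1)\Delta^\chi.\tag{15}$$

So if $k_0<\dots<k_n$ are consecutive updates in $I$, then for $i\le j$,

$$|g_{k_i}^Tu_{k_j}|\le|g_{k_j}^Tu_{k_j}|+L\|x_{k_j}-x_{k_i}\|\le C\Delta^\chi.$$

By Lemma 3, these $n+1$ updates have total weight at least $c\Delta^{-2\chi}$. If $N(J)\ge n+1$, then $J$ contains at least $c(N(J)+1)$ disjoint groups of this kind. Since also $T(J)\le W(J)$ and $2\chi\le1$, we obtain

$$T(J)\Delta+N(J)+1\le C\Delta^{2\chi}W(J)\qquad\text{whenever }N(J)\ge n+1.\tag{16}$$

*Step 3: subintervals of comparable weight.* Fix an integer $K>2\nu/\chi$ and put $q=(n+1)(p+1)$. Let $\ell(J)$ be the number of $i\in\{1,\dots,K\}$ with $W(J)>\Delta^{-i\chi}$. By (14), for large $a$, every $J\subset I$ with $W(J)\ge1$ satisfies

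$$\Delta^{-\ell(J)\chi}\le W(J)\le\Delta^{-(\ell(J)+1)\chi}.$$

The number $r'=(\delta/L)/(4q)^{K+1}$ does not depend on $a$. By (9), Lemma 5 applies for large $a$ and provides $I^*$ and $I_j=[a_j,b_j)$, $1\le j\le q$.

Since $r(I_j)\ge r'$, (15) forces $N(I_j)\ge n+1$ for large $a$. Therefore (16) holds for $I^*$ and for every $I_j$, and in particular $W(I_j)\ge1$. From $\ell(I_j)=\ell(I^*)$ we conclude that

$$W(I^*)\le\Delta^{-\chi}W(I_j).\tag{17}$$

*Step 4: later gradients are almost orthogonal to earlier displacements.* Choose any $k_1\in I_1$. Suppose that $k_i\in I_i$ has been chosen for $i<j$, and put $w_i=x_{k_i}-x_{k_1}$. Apply (11) to the part of $I^*$ preceding $a_j$, and then (16) to $I^*$. This gives

$$w_i^TB_{a_j}w_i\le C\Delta^{2\chi}W(I^*)\qquad(i<j).$$

Now apply (12) to $I_j$. With (16) and (17), we obtain

$$\sum_{k\in I_j}\omega_k\sum_{i<j}(g_k^Tw_i)^2\le C\Delta^{2\chi}W(I^*)\le C\Delta^\chi W(I_j).$$

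Hence we can choose $k_j\in I_j$ such that

$$\big(g_{k_j}^T(x_{k_i}-x_{k_1})\big)^2\le C\Delta^\chi\qquad(i<j).\tag{18}$$

*Step 5: passage to the limit.* Along a subsequence of the indices $a$, each $x_{k_j}$ converges to a point $z_j\in\Omega_\delta$ with $f(z_j)=f^*$. These $q$ points are at least $r'$ apart.

Put $V_j=\operatorname{span}\{z_i-z_1:i\le j\}$. By (18), $g(z_j)\perp V_{j-1}$ for $j\ge2$. The chain $V_1\subset\dots\subset V_q$ has at most $n+1$ distinct members, so $V_i=\dots=V_{i+p}=:V$ for some $i$. Then

$$\Phi_{f^*}\big(V,(z_{i+1},\dots,z_{i+p})\big)=0,$$

which contradicts (7). This proves (13).

Every cluster point is now stationary with value $f^*$. If there is only one such point, the bounded sequence converges. If $\inf L_k>0$, then $s_k\to0$ by Lemma 1, so the set of cluster points is connected. If that set is finite, it is a single point. □

## 4 Analytic functions, almost all functions, and an example

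### 4.1 Analytic and semialgebraic functions

For an affine subspace $A=z+V$, let

$$F(A)=\{x\in A:\ f(x)=f^*,\ g(x)\ne0,\ g(x)\perp V\}.$$

This is the set of nonstationary points at which $A$ is tangent to the limiting level surface. It is infinite, for instance, when a plane rests on a torus along a circle.

We use three standard facts on compact subanalytic sets [11].

(a) Such a set has finitely many connected components, each connected by piecewise smooth arcs.

(b) The fibers of its projection onto a coordinate subspace have a uniformly bounded number of components.

(c) If $\phi_1,\phi_2$ are continuous subanalytic functions on it and $\phi_2$ vanishes wherever $\phi_1$ does, then $|\phi_1|\ge c|\phi_2|^\kappa$ for some $c>0$ and $\kappa\ge1$. This is Łojasiewicz's inequality.

**Theorem 2** *Let $f$ be real analytic on $R^n$, or semialgebraic with a locally Lipschitz gradient. Let Assumptions 1 and 2.1 hold. If $F(A)$ is finite for every affine subspace $A$, then the conclusions of Theorem 1 hold. The finiteness condition is automatic if $n=2$, $f$ is analytic and $\{x:f(x)\le f(x_0)\}$ is bounded.*

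*Proof* It suffices to verify Assumptions 2.2 and 2.3 with $\Omega$ enlarged to a closed ball.

By (a), $f$ has finitely many stationary values on $\Omega$. Hence, for small $\eta>0$, $g=0$ implies $f=f^*$ on $\Omega\cap\{f^*\le f\le f^*+\eta\}$. Fact (c) gives Assumption 2.2 for large $k$. Decreasing the constant covers the remaining $k$.

Identify $V$ with $\Pi_V$. The set of triples $(V,z,x)$ with $z\in\Omega$ and $x\in F(z+V)\cap\Omega_\delta$ is compact and subanalytic. Its fibers over $(V,z)$ are finite, so by (b) they have fewer than $p$ points for some $p\ge2$. Thus $\Phi_{f^*}(V,z)=0$ implies $\operatorname{sep}(z)=0$ for $z\in\Omega_\delta^p$, and (c) gives (7).

If $n=2$, only lines $A$ need checking. If the bounded set $F(A)$ were infinite, analyticity would give $f\equiv f^*$ on $A$. This contradicts the boundedness of the level set. □

### 4.2 Almost every function

Let $\mathcal P_D$ be the space of polynomials on $R^n$ of degree at most $D$, with Lebesgue measure on the coefficients. Measuring exceptional sets through a finite-dimensional space of perturbations is the idea of prevalence [12]. The covering argument below is of the type used in [13].

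**Theorem 3** *Let $\psi:R^n\to R$ have a locally Lipschitz gradient, and let $D\ge2n^2+3$. There is a null set $E\subset\mathcal P_D$, depending only on $\psi$ and $D$, with the following property. Let $f=\psi+h$ with $h\in\mathcal P_D\setminus E$. Then every bounded sequence generated by Algorithm 1, with $\{L_k\}$ bounded and satisfying Assumption 2.1, converges to a stationary point of $f$.*

*Proof* *Step 1: interpolation.* Fix a radius $R$, and restrict $h$ and all points $z_i$ to closed balls of radius $R$ about the origin. Let $2\le p\le n^2+2$ and $\operatorname{sep}(z)\ge r$, where $0<r\le1$. Put

$$\pi_i(x)=\prod_{j\ne i}\frac{\|x-z_j\|^2}{\|z_i-z_j\|^2}.$$

For $a_i\in R$ and $b_i\in R^n$, the polynomial

$$\sum_i\pi_i(x)\big(a_i+(b_i-a_i\nabla\pi_i(z_i))^T(x-z_i)\big)$$

has degree at most $2p-1\le D$, and has value $a_i$ and gradient $b_i$ at $z_i$. So the linear map $h\mapsto(h(z_i),\nabla h(z_i))_{i\le p}$ has a right inverse of norm at most $Cr^{1-2p}$.

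*Step 2: a measure estimate.* Fix $e\in\{0,\dots,n\}$ and $0<\tau\le1$. Let $X(r,\tau)$ be the set of $h$ for which $\Phi_{\bar f}(V,z)\le\tau$ for some $\bar f$, some $V$ of dimension $e$, and some $z$ with $\operatorname{sep}(z)\ge r$.

Consider the set of pairs $(V,z)$ with $\dim V=e$, $\operatorname{sep}(z)\ge r$ and $\operatorname{dist}(z_i-z_1,V)\le\tau$ for all $i$. It is covered by

$$C\tau^{-[e(n-e)+n+(p-1)e]}$$

balls of radius $C\tau$ with centers in the set. If $h\in X(r,\tau)$, Lipschitz continuity shows that at one of these centers

$$\|\Pi_Vg(z_i)\|\le C\tau\quad(1\le i\le p),\qquad|f(z_i)-f(z_1)|\le C\tau\quad(2\le i\le p).$$

These inequalities constrain an affine function of $h$ with values in a space of dimension $pe+p-1$. By Step 1, its linear part is onto, with singular values at least $cr^{2p-1}$. They therefore define a set of measure at most $C(\tau r^{1-2p})^{pe+p-1}$. Summing over the centers gives

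$$\operatorname{meas}X(r,\tau)\le C\tau^{p-1-(e+1)(n-e)}r^{-\kappa_0},\qquad\kappa_0=(2p-1)p(n+1).\tag{19}$$

Take $p=n^2+2$. The exponent of $\tau$ is then at least $1$ for every $e$. With $\kappa=\kappa_0+1$, the sets $X(2^{-j},2^{-j\kappa})$ have summable measures. By the Borel-Cantelli lemma, almost every $h$ lies in only finitely many of them. For such $h$, we have $\Phi_{\bar f}(V,z)\ge c\operatorname{sep}(z)^\kappa$ on the ball, for all $\bar f$ and $V$. Letting $R$ run through the positive integers gives Assumption 2.3 for every compact $\Omega$ and every level.

Next take $p=2$ and $e=n$ in (19). Let $\tau\to0$, and then take a countable union over $r$ and $R$. It follows that, for almost every $h$, distinct stationary points of $f$ have distinct values.

*Step 3: nondegeneracy.* Write $h(x)=\tilde h(x)+b^Tx$, where $\tilde h$ has no linear term. The map

$$(\tilde h,x)\mapsto\big(\tilde h,-\nabla(\psi+\tilde h)(x)\big)$$

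is locally Lipschitz between spaces of equal dimension. By Rademacher's theorem and the area formula, the set where its derivative is singular or does not exist has a null image.

So for almost every $h$, the gradient $g$ has a nonsingular derivative at each stationary point $\bar x$. Hence $\|g(x)\|\ge c\|x-\bar x\|$ near $\bar x$, and each compact set contains finitely many stationary points.

*Step 4: conclusion.* Let $E$ be the union of these null sets, and let $h\notin E$. A sequence as in the statement satisfies Assumption 1. By (4) there is a stationary point $\bar x$ with value $f^*$, and it is unique by Step 2.

For small $\eta>0$, $\bar x$ is the only stationary point in $\Omega\cap\{f^*\le f\le f^*+\eta\}$. On this compact set,

$$\|g(x)\|\ge c\|x-\bar x\|\ge c'(f(x)-f^*).$$

This gives Assumption 2.2, and Theorem 1 yields $x_k\to\bar x$. □

**Remark 2** The iterates are bounded whenever the initial level set is bounded. For example, if $\psi$ is bounded below and $D$ is even, this holds for all $h$ in the open cone of polynomials whose part of degree $D$ is positive definite.

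### 4.3 An exceptional function

We show that Assumption 2.3 cannot be deleted from Theorem 1, and that $E$ in Theorem 3 can be nonempty. As in Mascarenhas [2], we prescribe the iterates first and then apply Whitney's extension theorem.

**Proposition 1** *For any parameters $\sigma,\rho,\mu,\epsilon,\gamma$, there are a function $f:R^3\to R$ with a Lipschitz gradient and bounded level sets, and a run of Algorithm 1 with $L_k\equiv1$, such that Assumptions 1, 2.1 and 2.2 hold and $\limsup\|g_k\|\ge1$.*

*Proof* We prescribe $g_k$, take $\alpha_k=\beta_k$, and let (2) and (3) determine $x_k$ and $B_k$. Then $s_k=-(g_k^Tu_k)u_k$.

In the plane of the first two coordinates, consider the polygonal path through

$$(-2,1),\ (2,1),\ (2,\tfrac14),\ (-2,\tfrac14),\ (-2,\tfrac1{16}),\ (2,\tfrac1{16}),\ \dots$$

Number its sides $j=0,1,\dots$. Side $j$ is at distance at least $c2^{-j}$ from all sides with index at least $j+2$. Put

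$$\zeta_j=4^{-j},\qquad m_j=\zeta_j^{\gamma+2},\qquad\varphi(x)=\max\{0,1-|x^{(1)}|\}.$$

Start at the first vertex of a side $j_0$, with $j_0$ large and $B_0=\operatorname{diag}(m_{j_0-1},m_{j_0-1},1)$. Constants below do not depend on $j$ or $j_0$.

Let $e,e'$ be the unit directions of sides $j,j+1$, and let $e_3$ be the third coordinate vector. Stage $j$ begins with gradient $-\zeta e$, where $\zeta_j\le\zeta\le C\zeta_j$; initially $\zeta=\zeta_{j_0}$. The matrix is then diagonal, with entry $m_{j-1}$ in direction $e'$ and entry $1$ in direction $e_3$. The stage has three phases.

(i) Suppose $g_k=-\zeta e$ and $g_{k+1}=-\zeta'e$. Then $s_k=\zeta e$, and the only possible change in the matrix is that its $e$-entry becomes $1-\zeta'/\zeta$. This happens exactly when $1-\zeta'/\zeta\ge\epsilon\zeta^\gamma$. Halve $\zeta$ until $\zeta\le\zeta_j$ and $\epsilon\zeta^\gamma\le m_j$. Multiply it once by $1-m_j$, and then raise it to $\zeta_j$ by doublings and one final factor in $(1,2]$. The $e$-entry is now $m_j$, and the distance traveled is $O(\zeta_j)$.

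(ii) Set $g_k=-\zeta_je+\varphi(x_k)e_3$ until the iterate passes the end of side $j$. At both ends of this phase $\varphi=0$. The step is parallel to $e-\zeta_j^{\gamma+1}\varphi(x_k)e_3$ and has length between $\zeta_j/2$ and $2\zeta_j$. No update occurs, because $\zeta_j<\epsilon$ gives

$$y_k^Ts_k\le\zeta_j^{\gamma+1}\|s_k\|^2<\epsilon\|g_k\|^\gamma\|s_k\|^2.$$

(iii) Follow the last gradient $-\zeta_je$ by $-\zeta_j(e+e')$ and then by $-\zeta_j(1+m_{j-1}/m_j)e'$. The two steps are parallel to $e$ and to $e/m_j+e'/m_{j-1}$, and their lengths are comparable to $\zeta_j$. Both have $y_k^Ts_k=0$. Since $m_{j-1}/m_j$ is constant, the resulting iterate can serve as the first iterate of stage $j+1$.

In all phases $\|y_k\|\le C\|s_k\|$. Stage $j$ has length $O(1)$ and steps of length $O(\zeta_j)$. Its first two coordinates stay within $O(\zeta_j)$ of side $j$, and its third coordinate changes by $O(\zeta_j)$. Define

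$$f_k=\sigma(1+\mu/2)\sum_{i\ge k}\|s_i\|^2.$$

Then (5) holds with equality for $\alpha_k=\beta_k$. In stage $j$ we have $f_k=O(\zeta_j)$ and $g_k=\varphi(x_k)e_3+O(\zeta_j)$.

We claim that, for all $k$ and $l$,

$$\|g_l-g_k\|\le C\|x_l-x_k\|,\qquad|f_l-f_k-g_k^T(x_l-x_k)|\le C\|x_l-x_k\|^2.\tag{20}$$

Suppose first that both indices belong to stages $j$ and $j+1$. Each step between them satisfies $(e+e')^Ts_i\ge\|s_i\|/2$, so the path between them has length at most $C\|x_l-x_k\|$. Then (20) follows by summing $\|y_i\|\le C\|s_i\|$ and $|f_{i+1}-f_i-g_i^Ts_i|\le C\|s_i\|^2$.

Otherwise one index is in stage $j$ and the other is in stage $j+2$ or later. Then $\|x_l-x_k\|^2\ge c\zeta_j$. Both function values and the difference of the third coordinates are $O(\zeta_j)$, and both gradients equal $\varphi e_3+O(\zeta_j)$. Since $\varphi$ is Lipschitz, (20) follows again.

By Whitney's theorem [14, Chapter VI], data satisfying (20) on a bounded set are the values and gradients of a bounded function on $R^3$ with a Lipschitz gradient. Adding $\max\{0,\|x\|-10\}^2$ makes the level sets bounded without changing the data. Algorithm 1 then generates the prescribed sequence.

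In stage $j$ we have $\|g_k\|\ge c\zeta_j^{(\gamma+2)/\gamma}$, so Assumption 2.2 holds with $f^*=0$. Each horizontal stage contains an iterate with $\varphi(x_k)\ge1-2\zeta_j$. Hence $\limsup\|g_k\|\ge1$. □

## 5 Conclusions

For bounded iterates and safeguarded Lipschitz estimates, the cautious BFGS algorithm of [5] converges to a single stationary point for almost every objective function, in the sense of Theorem 3. Under the same conditions, an analytic function can have nonstationary cluster points only if an affine subspace touches the limiting level surface at infinitely many nonstationary points. Proposition 1 shows that a Lipschitz gradient and bounded level sets alone do not suffice.

Two questions remain open. We have not decided whether the exception in Theorem 2 actually produces nonstationary cluster points for some analytic function of three or more variables. Our proof also uses the short steps guaranteed by rule (5), so it does not cover the classical Armijo and Wolfe searches of [4].
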